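\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Sori}{S^{\mathrm{ori}}}
\newcommand{\Reg}{\mathrm{Regret}_T(\mathcal A)}

\title{A Draw-by-Draw Analysis of Multinomial Subset Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main result of Zhou and Huang (2026): for Multinomial Subset Routing, OMD-Approachability has expected average reward regret and constraint violation $O(T^{-1/2})$. The proof works with the individual draws that generate each subset. One tangent-line inequality for $x^M$ replaces the concavity theorem, gradient formula, and unbiasedness lemma for sum-max rewards. Counting draws with multiplicity gives a deterministic reduction of the constraints, so neither activation probabilities nor tail bounds are needed. The algorithm and assumptions are unchanged, and both bounds improve. The constant in the reward bound falls from $2$ to $5/4$. With $M$ draws per round and $d$ constraints, the sampling term of the constraint bound falls by a factor of order $\sqrt{M\log(2d)}$.
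\end{abstract}

\section{Introduction}

We revisit Multinomial Subset Routing (MSR), introduced by \citet{zhou2026}. In every round a learner makes $M$ independent draws from a distribution $q$ on experts and sends a task to the experts that appear. It sees a single reward for the whole team, and its average cost must end up close to a prescribed box. Zhou and Huang prove that their algorithm, OMD-Approachability, meets the reward and cost goals at rate $T^{-1/2}$.

\paragraph{A motivating example.}
Suppose that three draws return workers $1,1,2$, whose costs are $c_1,c_2\ge0$. The team costs $c_1+c_2$, while the average cost of a draw is $z=(2c_1+c_2)/3$. Hence
\[
 z\le c_1+c_2\le 3z .
\]
The same comparison holds for every outcome of the draws. The mean of $z$ is linear in $q$, although the mean cost of the team is not.

\medskip
The original analysis faces two difficulties. The expected reward is nonlinear in $q$, and is handled by importing the theory of sum-max bandits \citep{pasteris2024}. The expected cost is also nonlinear. It is compared with a linear surrogate on one side and, through a concentration inequality, with the realized cost on the other.

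Both difficulties become elementary at the level of single draws. A maximum lies below a threshold exactly when every draw does, so the expectation needed for the reward bound factorizes. For the cost, we make the comparison in the example \emph{before} taking expectations. The expected cost of a team then never enters the proof.

Our contributions are threefold. First, we derive the reward inequality used by the algorithm from a one-line computation. Second, we prove a pathwise transfer from the surrogate constraints to the original ones. Third, we deduce Theorems~1 and~2 of \citet{zhou2026}, with smaller bounds and with the dual regret bound proved as well. No result cited below is used without proof.

\section{Related Work}

\paragraph{Subset routing.}
The model, the surrogate target, the algorithm, and the guarantees reproved here are due to \citet{zhou2026}. We know of no other proof of these guarantees. Their paper also treats the surrogate approximation gap and a contextual variant, which we do not revisit.

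\paragraph{Constrained online learning.}
Steering an average toward a convex set through supporting halfspaces goes back to \citet{blackwell1956}. Choosing the halfspaces by online learning is due to \citet{abernethy2011}, and the support-function form appears in \citet{agrawal2014} and \citet{shimkin2016}. Like Zhou and Huang, we use this argument. Lemma~\ref{lem:proj} is the projected-gradient argument of \citet{zinkevich2003}.

\paragraph{Sum-max and submodular bandits.}
The importance-weighted estimator is due to \citet{pasteris2024}, whose concavity and unbiasedness results together imply Lemma~\ref{lem:reward}. The closest antecedent of our proof is the full-information work of \citet{pasteris2021}. They expand an expected minimum over level sets into powers of partial sums, and bound the expected opening cost from above by charging for every draw. We borrow both ideas, applying the first directly to the bandit estimator and making the second two-sided and pathwise. \citet{tong2026} also use level sets to prove concavity of an expected maximum, and then differentiate it. \citet{nikolaou2026} give gradient and unbiasedness identities for general submodular rewards.

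\section{Problem Setup}

There are $K$ experts with known costs $c_i\in[0,\bar c]^d$. In round $t\in[T]$ the learner picks $q_t$ in the simplex $\Delta_K$ and samples $a_{t,1},\dots,a_{t,M}$ independently from it. Writing $A_t$ for the set of sampled experts, it sees $r_t(A_t)$ and pays $\ell_t:=\sum_{i\in A_t}c_i$. All norms and projections are Euclidean, and $e_i$ is the $i$th coordinate vector.

\paragraph{Sum-max reward.}
The functions $r_t:2^{[K]}\to[0,1]$ are fixed in advance. Each is \emph{sum-max}, meaning that on nonempty sets it has the form
\[
 r(A)=\sum_{k=1}^N\max_{i\in A}V_{k,i}
\]
for a real matrix $V$, whose entries may be negative. Let $\Phi^r(q)$ be the mean of $r(A)$ when $A$ is generated by $M$ independent draws from $q$.

\paragraph{Operational constraints.}
Given thresholds $l_j$ and $u_j\ge0$, the original and surrogate targets are
\[
 \Sori:=\prod_{j=1}^d[l_j,u_j],\qquad S:=\prod_{j=1}^d[l_j,u_j/M].
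\]
In \citet{zhou2026} each coordinate carries either an upper or a lower bound, and the other end is unconstrained (see the proof of their Lemma~2). To recover that setting, put $l_j=0$ in the first case and $u_j=M\bar c$ in the second. This gives exactly their surrogate intervals $[0,u_j/M]$ and $[l_j,\bar c]$. It does not change the violation, because $\ell_t\in[0,M\bar c]^d$.

\paragraph{Benchmark and performance criteria.}
Let $\mathrm{OPT}_{\mathrm{sur}}$ be the maximum of $\frac1T\sum_t\Phi^{r_t}(q)$ over all $q\in\Delta_K$ with $\sum_iq_ic_i\in S$. With $\bar\ell:=\frac1T\sum_t\ell_t$, the two regrets are
\[
 \mathcal R_1(T):=\mathrm{OPT}_{\mathrm{sur}}-\frac1T\sum_{t=1}^T\Phi^{r_t}(q_t),
 \qquad
 \mathcal R_2(T):=\dist(\bar\ell,\Sori).
\]

\section{OMD-Approachability}

We state the two reductions on which the analysis rests and then recall the algorithm. The lemmas of this section are proved in Appendix~\ref{app:aux}.

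\subsection{Reward and Constraint Reduction}

The first reduction bounds a reward gap by a linear function of the feedback.

\begin{lemma}[Reward comparison]\label{lem:reward}
Let $r$ be sum-max and let $p,q\in\Delta_K$, with every $q_i>0$. Sample $a_1,\dots,a_M$ independently from $q$, and put $A:=\{a_1,\dots,a_M\}$ and $X:=\sum_{m}e_{a_m}/q_{a_m}$. Then
\[
 \Phi^r(p)-\Phi^r(q)\le\E\bigl[r(A)\ip{X}{p-q}\bigr].
\]
\end{lemma}

The second replaces the realized cost by the average cost of all $MT$ draws, repetitions included:
\[
 \bar z:=\frac1{MT}\sum_{t=1}^T\sum_{m=1}^Mc_{a_{t,m}}.
\]

\begin{lemma}[Pathwise transfer]\label{lem:transfer}
For every outcome of the draws,
\[
 \dist(\bar\ell,\Sori)\le M\dist(\bar z,S).
\]
\end{lemma}

\subsection{The Algorithm}

Throughout we keep the standing assumption of \citet{zhou2026}.

\begin{assumption}\label{ass}
For a given $\gamma>0$, the benchmark $\mathrm{OPT}_{\mathrm{sur}}$ is attained at a feasible $q^\star$ whose coordinates are all at least $\gamma$.
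\end{assumption}

Write $h_S(w):=\max_{s\in S}\ip ws$. Let $\mathcal A$ be an online algorithm that maximizes concave payoffs over the unit ball $\mathbb B\subset\mathbb R^d$.

\medskip
\begin{algorithm}[H]
\caption{OMD-Approachability \citep{zhou2026}}\label{alg}
Fix $\eta>0$, the uniform distribution $q_0$, and any $g_0\in\mathbb R^K$. For $t=1,\dots,T$:
\begin{enumerate}
\item Obtain $w_t:=\mathcal A(f_1,\dots,f_{t-1})\in\mathbb B$.
\item Let $q_t$ be the projection of $q_{t-1}+g_{t-1}/\eta$ onto
\[
 Q_t:=\bigl\{q\in\Delta_K:\ \textstyle\min_iq_i\ge\gamma,\ \ip{w_t}{\sum_iq_ic_i}\le h_S(w_t)\bigr\}.
\]
\item Set $\mu_t:=\sum_iq_{t,i}c_i$ and $f_t(w):=\ip w{\mu_t}-h_S(w)$.
\item Sample $a_{t,1},\dots,a_{t,M}$ from $q_t$ and receive $r_t(A_t)$.
\item Set $X_t:=\sum_me_{a_{t,m}}/q_{t,a_{t,m}}$ and $g_t:=r_t(A_t)X_t$.
\end{enumerate}
\end{algorithm}

\begin{remark}[the projection step]\label{rem}
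Zhou and Huang define $q_t$ as the maximizer over $Q_t$ of $\ip q{g_{t-1}}-\frac\eta2\|q-q_{t-1}\|^2$. Completing the square shows that this is the projection above. The set $Q_t$ is closed and convex. It always contains $q^\star$, by Assumption~\ref{ass} and the definition of $h_S$.
\end{remark}

One standard estimate serves both the primal and the dual update.

\begin{lemma}[Projected steps]\label{lem:proj}
Let $\eta>0$. Suppose that, for each $1\le t<T$, the point $x_{t+1}$ is the projection of $x_t+v_t/\eta$ onto some closed convex set containing $x$. Then
\[
 \sum_{t=1}^T\ip{v_t}{x-x_t}\le\frac\eta2\|x-x_1\|^2+\frac1{2\eta}\sum_{t=1}^T\|v_t\|^2 .
\]
\end{lemma}

\section{Theoretical Guarantees}

\subsection{Reward and constraint guarantees}

The results below concern Algorithm~\ref{alg} under Assumption~\ref{ass}, and are proved in Appendices~\ref{app:one} and~\ref{app:two}. Put $G^2:=KM(1/\gamma+M-1)$.

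\begin{theorem}[Reward regret]\label{thm:one}
For every $\mathcal A$ and every $\eta>0$, we have $T\,\E[\mathcal R_1(T)]\le\eta+TG^2/(2\eta)$. In particular, $\eta=\sqrt{2TG^2}$ gives
\[
 T\,\E[\mathcal R_1(T)]\le\frac54\sqrt{2TKM\Bigl(\frac1\gamma+M-1\Bigr)} .
\]
\end{theorem}

Theorem~1 of \citet{zhou2026} is this bound, for the same $\eta$, with $2$ in place of $5/4$.

Next, let $\Reg$ be any upper bound on
\[
 \E\max_{w\in\mathbb B}\sum_{t=1}^T\bigl(f_t(w)-f_t(w_t)\bigr),
\]
for example the worst-case regret of $\mathcal A$.

\begin{theorem}[Constraint regret]\label{thm:two}
For every $\mathcal A$ and every $\eta>0$,
\[
 \E[\mathcal R_2(T)]\le M\,\frac{\Reg}{T}+\frac{\bar c}2\sqrt{\frac{Md}{T}} .
\]
\end{theorem}

Theorem~2 of \citet{zhou2026} has the same first term. Its second term is $M\bar cL\sqrt{d\log(2d)/T}$ for an absolute constant $L$, so it follows with $L=1$.

\begin{corollary}[Gradient steps in the dual]\label{cor}
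Let $\rho>0$ bound $\|c_i-s\|$ for all $i\in[K]$ and $s\in S$. Let $\mathcal A$ start at $w_1=0$, choose $s_t\in\arg\max_{s\in S}\ip{w_t}s$, and take $w_{t+1}$ to be the projection of $w_t+(\mu_t-s_t)/(\rho\sqrt T)$ onto $\mathbb B$. Then one may take $\Reg=\rho\sqrt T$. With $\eta=\sqrt{2TG^2}$, both expected regrets are therefore $O(T^{-1/2})$.
\end{corollary}

\subsection{Comparison with the earlier analysis}

\paragraph{Rewards.}
The original proof cites concavity, a gradient formula, unbiasedness, and a second-moment bound from \citet{pasteris2024}. That work decomposes a set function over subsets, extends its expectation to a polynomial on $\mathbb R^K$, and obtains concavity through a property called pseudo-concavity. The arguments of \citet{pasteris2021}, \citet{tong2026}, and \citet{nikolaou2026} can shorten this route. One must then still prove concavity, compute a gradient, and match the gradient to the estimator. Here the single computation \eqref{eq:tangent} does the work of all three steps.

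\paragraph{Constraints.}
The original proof passes from the realized cost to the nonlinear expected cost by the Azuma--Hoeffding inequality, a union bound, and a Gaussian tail integral. It then reaches the surrogate by estimating activation probabilities, with separate cases for upper and lower bounds, and applies a minimax formula for the distance. We perform the transfer first, by one diagonal rescaling. What remains is a variance computation and the evaluation of $f_t$ at one vector. The noise now consists of $MT$ terms of size $\bar c$ instead of $T$ terms of size $M\bar c$, which explains the gain of $\sqrt M$.

\section{Conclusion}

The guarantees of OMD-Approachability rest on two facts about MSR: a sample lies in a level set exactly when each draw does, and each selected expert is drawn between $1$ and $M$ times. Using these facts directly reduces the analysis to projections and second moments, and sharpens both bounds.

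\subsection*{AI Use Statement}

This paper, including its proofs, was written by an AI system. It has not been refereed or formally verified.

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:reward}}

For $D\subseteq[K]$ write $q(D):=\sum_{i\in D}q_i$, and likewise $p(D)$. We have $\mathbf 1\{A\subseteq D\}=\prod_m\mathbf 1\{a_m\in D\}$ and $\ip X{p-q}=\sum_m(p_{a_m}-q_{a_m})/q_{a_m}$. Independence of the draws and the tangent-line inequality for $x^M$ on $[0,1]$ give, with $0^0=1$,
\begin{equation}\label{eq:tangent}
\begin{aligned}
 \E\bigl[\mathbf 1\{A\subseteq D\}\ip X{p-q}\bigr]
 &=Mq(D)^{M-1}\bigl(p(D)-q(D)\bigr)\\
 &\le p(D)^M-q(D)^M .
\end{aligned}
\end{equation}
This is the lemma for the function $r(A)=-\mathbf 1\{A\subseteq D\}$. Both sides of the lemma are linear in $r$, and both vanish for constant $r$ (take $D=[K]$). It remains to note that a sum-max function is a constant plus a nonnegative combination of the functions $-\mathbf 1\{A\subseteq D\}$. Indeed, for $\beta:=\max_{k,i}|V_{k,i}|$ and nonempty $A$,
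\[
 \max_{i\in A}V_{k,i}=\beta-\int_{-\beta}^{\beta}\mathbf 1\bigl\{A\subseteq\{i:V_{k,i}\le y\}\bigr\}\,dy ,
\]
and we sum over $k$.\qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Costs are nonnegative, and each member of $A_t$ is drawn between $1$ and $M$ times in round $t$. Hence $\bar z\le\bar\ell\le M\bar z$ coordinatewise, so $\bar\ell=\Lambda\bar z$ for a diagonal matrix $\Lambda$ with diagonal entries in $[1,M]$. The point $s\in S$ nearest to $\bar z$ is obtained by clipping coordinates, so $s\ge0$. Thus $l_j\le s_j\le(\Lambda s)_j\le Ms_j\le u_j$ for all $j$, that is, $\Lambda s\in\Sori$. Therefore $\dist(\bar\ell,\Sori)\le\|\Lambda(\bar z-s)\|\le M\dist(\bar z,S)$.\qed

\subsection{Proof of Lemma~\ref{lem:proj}}

Set $x_{T+1}:=x$. Projecting onto a closed convex set does not increase the distance to any of its points. Hence, for every $t\le T$,
\[
 \|x_{t+1}-x\|^2\le\|x_t+v_t/\eta-x\|^2
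 =\|x_t-x\|^2-\tfrac2\eta\ip{v_t}{x-x_t}+\tfrac1{\eta^2}\|v_t\|^2 .
\]
Sum over $t$ and multiply by $\eta/2$.\qed

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

\textbf{Step 1: second moment.}
Let $\E_t$ denote expectation given everything that precedes the draws of round $t$, including $q_t$. Under $\E_t$, the $M$ summands of $X_t$ are independent. Each has mean $(1,\dots,1)$ and expected squared norm $\sum_i1/q_{t,i}\le K/\gamma$. Since $0\le r_t\le1$,
\[
 \E_t\|g_t\|^2\le\E_t\|X_t\|^2\le MK/\gamma+M(M-1)K=G^2 .
\]

\noindent\textbf{Step 2: summation.}
The rewards are fixed in advance, so $q^\star$ is deterministic. Apply Lemma~\ref{lem:reward} under $\E_t$ with $p=q^\star$. Then apply Lemma~\ref{lem:proj} with $x=q^\star$, as Remark~\ref{rem} permits. Using $\|q^\star-q_1\|^2\le2$, we obtain
\[
 T\,\E[\mathcal R_1(T)]\le\E\sum_{t=1}^T\ip{g_t}{q^\star-q_t}\le\eta+\frac{TG^2}{2\eta}.
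\]
When $\eta^2=2TG^2$, the right side equals $5\eta/4$.\qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Put $\bar\mu:=\frac1T\sum_t\mu_t$. By Lemma~\ref{lem:transfer} and the triangle inequality,
\begin{equation}\label{eq:split}
 \mathcal R_2(T)\le M\dist(\bar\mu,S)+M\|\bar z-\bar\mu\| .
\end{equation}

\noindent\textbf{Step 1: approachability error.}
Let $s$ be the projection of $\bar\mu$ onto $S$. Let $w$ be the unit vector along $\bar\mu-s$, or $w=0$ if $\bar\mu=s$. Then $\ip w{x-s}\le0$ for all $x\in S$, so $h_S(w)=\ip ws$. Also $f_t(w_t)\le0$, because $q_t\in Q_t$. Hence
\[
 T\dist(\bar\mu,S)=T\ip w{\bar\mu-s}=\sum_{t=1}^Tf_t(w)\le\sum_{t=1}^T\bigl(f_t(w)-f_t(w_t)\bigr).
\]
The right side has expectation at most $\Reg$.

\medskip
\noindent\textbf{Step 2: sampling error.}
The vector $\bar z-\bar\mu$ is the average of the $MT$ vectors $c_{a_{t,m}}-\mu_t$. Given $q_t$ and everything before its own draw, each has mean zero, so these vectors are orthogonal in $L^2$. Each coordinate has conditional variance at most $\bar c^2/4$, because costs lie in $[0,\bar c]$. Therefore
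\[
 \E\|\bar z-\bar\mu\|\le\bigl(\E\|\bar z-\bar\mu\|^2\bigr)^{1/2}\le\frac{\bar c}2\sqrt{\frac d{MT}} .
\]
Inserting both estimates into \eqref{eq:split} proves the theorem.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Put $v_t:=\mu_t-s_t$. Since $\mu_t$ is a convex combination of the $c_i$, we have $\|v_t\|\le\rho$. For every $w\in\mathbb B$ we have $f_t(w)\le\ip w{v_t}$, with equality at $w=w_t$. Lemma~\ref{lem:proj} with parameter $\rho\sqrt T$ now gives
\[
 \sum_{t=1}^T\bigl(f_t(w)-f_t(w_t)\bigr)\le\sum_{t=1}^T\ip{v_t}{w-w_t}
 \le\frac{\rho\sqrt T}2+\frac{T\rho^2}{2\rho\sqrt T}=\rho\sqrt T .
\]
The rates follow from Theorems~\ref{thm:one} and~\ref{thm:two}.
\end{proof}

\end{document}
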